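# Linear Projections on Galerkin Cones of Sobolev Spaces: Existence and Sharp Order

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the projections attached to a Galerkin cone can be linear. We answer this for the cone of nonnegative functions in $W^{1,p}_0((0,1)^d)$, $d\ge2$, $1\le p<\infty$. Nested subcones with convergent, commuting, positive linear projections always exist. In dimension $N$, the best order of approximation of smooth functions by uniformly bounded positive projections is $N^{-1/(2d-p)}$ for $p<d$, $N^{-1/d}(\log N)^{1-1/d}$ for $p=d$, and $N^{-1/d}$ for $p>d$. The lower bound already holds on $2d+3$ fixed test functions. The nested family attains it along its sequence of dimensions, which is sparse when $p\le d$.

**Keywords:** Galerkin cone; positive projection; vector implicit complementarity problem; Sobolev space; capacity

**MR(2010) Subject Classification:** 41A36; 46E35; 65K15; 90C33

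## 0 Introduction

We fix $d\ge2$, $1\le p<\infty$ and $\Omega=(0,1)^d$. Let $X=W_0^{1,p}(\Omega)$ with the norm $\|u\|=\|\nabla u\|_p$, and let $K=\{u\in X:u\ge0\}$ be the cone of obstacle problems. Let $Y$ be a real Banach space. For $x\in K$, let $C(x)\subseteq Y$ be a pointed closed convex cone with interior points. Given $T:K\to L(X,Y)$ and $g:K\to K$, the strong and weak vector implicit complementarity problems ask for $x\in K$ with

$$\text{(SVICP)}\qquad \langle T(x),g(x)\rangle=0,\quad \langle T(x),y\rangle\in C(x)\quad\forall y\in K,$$

$$\text{(WVICP)}\qquad \langle T(x),g(x)\rangle\notin\operatorname{int}C(x),\quad \langle T(x),y\rangle\notin-\operatorname{int}C(x)\quad\forall y\in K.$$

Fu and Wang [6], extending the scalar theory of Isac and Goeleven [8], treat such problems on general Galerkin cones. They solve them on subcones $K_n$ and pass to the limit using continuous projections $P_n$ onto $K_n$ with $P_ny\to y$. These projections are nonlinear in general.

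*Can the $P_n$ be linear, and at what cost in accuracy?* The strong vector problem gives this question a direct meaning. By Proposition 2.1, a finite-dimensional $K_n$ admits a linear projection exactly when every discrete strong solution is an exact solution, on all of $K$, of a problem with the same discrete data.

For $p>d$, nodal interpolation gives linear projections. For $p\le d$, which includes $H_0^1$, point values are unavailable and the known results are mostly negative. Chen and Nochetto [4] constructed a positive linear finite element operator of optimal order, but it is not a projection. Nochetto and Wahlbin [11] showed that positive operators on rough functions cannot leave the finite element functions invariant. Veeser [14] obtained near best positive approximation of gradients by giving up linearity. These results concern finite element spaces and leave other subcones open. Lower bounds of Korovkin type for positive operators (see [10, 12]) allow arbitrary finite-dimensional ranges, but do not use idempotence.

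We settle the question for arbitrary subcones. For $N\ge2$ and $0<\varepsilon<1/2$, put

$$e(N)=\begin{cases}N^{-1/(2d-p)},&p<d,\\ N^{-1/d}(\log N)^{1-1/d},&p=d,\\ N^{-1/d},&p>d,\end{cases}\qquad \gamma(\varepsilon)=\begin{cases}\varepsilon^{d-p},&p<d,\\ (\log\frac1\varepsilon)^{1-d},&p=d,\\ 1,&p>d.\end{cases}$$

Thus $\gamma(\varepsilon)$ is the order of the $p$-capacity of a ball of radius $\varepsilon$, and $N\approx\varepsilon^{-d}/\gamma(\varepsilon)$ corresponds to $\varepsilon\approx e(N)$.

Theorem 3.1 gives uniformly bounded positive projections of rank $N$ with error $O(e(N))$ on $X\cap W^{2,p}$. Theorem 4.1 shows that no uniformly bounded positive projections do better, even on finitely many fixed smooth functions. Theorem 5.1 makes the subcones nested, along a suitable sequence of dimensions. To our knowledge, both the existence and the order are new for $p\le d$.

The construction combines symmetric averaging, as in [4], with small balls of critical capacity, an idea from homogenization [5]. The lower bound starts from Korovkin's use of the variance of a positive operator.

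## 1 Preliminaries

We write $a\lesssim b$ if $a\le cb$ with $c$ depending only on $d$ and $p$, and $a\approx b$ if $a\lesssim b\lesssim a$. The mean over a set $E$ is $\operatorname{av}_E$, and $\mathcal M$ is the centred Hardy–Littlewood maximal operator.

**Definition 1.1** (see [6, 8]) $K(K_n)_{n\in\mathbb N}$ is a *Galerkin cone* if the $K_n$ are increasing, closed, locally compact convex subcones whose union is dense in $K$.

**Definition 1.2** A *positive projection* is a bounded linear map $P:X\to X$ of finite rank with $P^2=P$ and $P(K)\subseteq K$. A Galerkin cone is *linear* if there are positive projections $P_n$ with $P_n(K)=K_n$ and $P_nu\to u$ for all $u\in K$.

**Remark 1.1** Since $X=K-K$, the Banach–Steinhaus theorem gives $\sup_n\|P_n\|<\infty$ for a linear Galerkin cone. The maps $u\mapsto P_n(u^+)$ are projections onto $K_n$ in the sense of [6, 8]. Conversely, a projection in that sense which is additive on $K$ extends from $K$ to a bounded linear idempotent. This idempotent is compact because $K_n$ is locally compact, so it has finite rank. Hence the finite rank in Definition 1.2 is no restriction.

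The next lemma is standard; compare [9].

**Lemma 1.1** A positive projection of rank $N$ has the form $Pu=\sum_{i=1}^N\mu_i(u)\phi_i$, where $\phi_i\in K$, the $\mu_i$ are positive linear functionals, and $\mu_i(\phi_j)=\delta_{ij}$. In particular, $P(K)$ is the simplicial cone generated by the $\phi_i$.

**Proof** For $u,v\in P(X)$, the function $P(\max\{u,v\})$ is their least upper bound in $P(X)$. So $P(X)$ is a finite-dimensional Archimedean vector lattice. By Yudin's theorem (see [1]), it is order isomorphic to $\mathbb R^N$. Take the corresponding basis and coordinates. □

**Theorem 1.1** (see [7, Lemma 7.16], [2], [13]) Let $Q$ be a cube and $v\in W^{1,1}(Q)$, and extend $\nabla v$ by zero. The following hold, with constants depending only on $d$, for all $x,y\in Q$ outside a null set.

(i) $|v(x)-\operatorname{av}_Qv|\lesssim\int_Q|\nabla v(z)||x-z|^{1-d}\,dz$.

(ii) $|v(x)-v(y)|\lesssim|x-y|\,(\mathcal M|\nabla v|(x)+\mathcal M|\nabla v|(y))$.

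(iii) $\operatorname{av}_{B(x,r)}|v-v(x)|\lesssim r\,\mathcal M|\nabla v|(x)$ whenever $B(x,r)\subseteq Q$.

Moreover, $|\{\mathcal M\nu>s\}|\lesssim\nu(\mathbb R^d)/s$ for every finite positive measure $\nu$ and every $s>0$.

## 2 Linear Projections and Galerkin Solutions

Let $K_n\ne\{0\}$ be a finite-dimensional closed convex subcone of $K$, with span $X_n$. We call $x\in K_n$ a *Galerkin solution* of (SVICP) or (WVICP) if $g(x)\in K_n$ and the corresponding conditions hold for $y\in K_n$.

**Proposition 2.1** The following are equivalent.

(i) There is a positive projection $P$ with $P(K)=K_n$.

(ii) For all data $Y,C,T,g$, each Galerkin solution of (SVICP) solves (SVICP) on $K$ for some $\widetilde T$ with $\widetilde T(z)|_{X_n}=T(z)|_{X_n}$ for all $z\in K$.

Under (i), the choice $\widetilde T(z)=T(z)P$ works for both (SVICP) and (WVICP).

**Proof** Assume (i). Then $P$ is the identity on $X_n$. For a Galerkin solution $x$, the operator $T(x)P$ agrees with $T(x)$ at $g(x)$ and maps $K$ onto $T(x)K_n$. This gives (ii) and the last assertion.

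Assume (ii). Take $Y=X_n$, $C\equiv K_n$ and $g\equiv0$, and let $T$ be constantly equal to a bounded linear projection onto $X_n$. Then $0$ is a Galerkin solution. The operator $\widetilde T(0):X\to X_n$ fixes $X_n$ and maps $K$ into $K_n$, which gives (i). □

## 3 Construction of Positive Projections

**Theorem 3.1** For $\varepsilon=1/m$, with $m$ a sufficiently large integer, there is a positive projection $P^\varepsilon$ of rank $N\approx\varepsilon^{-d}/\gamma(\varepsilon)$ such that $\|P^\varepsilon\|\lesssim1$ and

$$\|u-P^\varepsilon u\|_p\lesssim\varepsilon\|u\|\quad(u\in X),\qquad \|u-P^\varepsilon u\|\lesssim\varepsilon\|D^2u\|_p\quad(u\in X\cap W^{2,p}(\Omega)).\tag{3.1}$$

**Proof** For $p>d$, multilinear nodal interpolation on the grid of side $\varepsilon$ has these properties (see [3]). Let $p\le d$.

(I) *Small balls.* Put

$$k=\lceil\gamma(\varepsilon)^{-1/d}\rceil,\qquad h=\varepsilon/k,\qquad R=\varepsilon^{p/d}h,\qquad \rho=\begin{cases}R/4,&p<d,\\ \varepsilon R/2,&p=d.\end{cases}$$

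For large $m$ we have $R<h/4$. Divide $\Omega$ into $N=h^{-d}$ cubic cells $\omega_i$ with centres $x_i$.

Let $\chi_i$ be the continuous radial function equal to $1$ on $B(x_i,2\rho)$ and to $0$ outside $B(x_i,R)$, which in between is affine in $|x-x_i|$ if $p<d$, and affine in $\log|x-x_i|$ if $p=d$.

Set $\kappa=h^d\varepsilon^{-p}$. If $p<d$, then $\rho\approx\varepsilon^2$ and $\kappa\approx\rho^{d-p}$. If $p=d$, then $\kappa\approx(\log\frac1\varepsilon)^{1-d}$. In both cases,

$$\int|\nabla\chi_i|^p\lesssim\kappa,\qquad |x-x_i||\nabla\chi_i(x)|\lesssim1,\qquad R^d=\varepsilon^ph^d.\tag{3.2}$$

Define $m_i(u)=\operatorname{av}_{B(x_i,\rho)}u$, and let $Ju$ equal $m_i(u)$ on $\omega_i$. Averaging Theorem 1.1(i) over $B(x_i,\rho)$ and using Hölder's inequality gives

$$|m_i(u)-\operatorname{av}_{\omega_i}u|\lesssim\int_{\omega_i}\frac{|\nabla u(z)|\,dz}{(\rho+|z-x_i|)^{d-1}}\lesssim\kappa^{-1/p}\|\nabla u\|_{L^p(\omega_i)}.$$

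Since $h\le\varepsilon$, Poincaré's inequality now yields

$$\|u-Ju\|_{L^p(\omega_i)}\lesssim\varepsilon\|\nabla u\|_{L^p(\omega_i)}.\tag{3.3}$$

(II) *Smoothing.* Extend $u\in X$ to $\mathbb R^d$ by repeated odd reflection in the faces of $\Omega$, and extend the grid periodically. The extension lies in $W^{1,p}_{\rm loc}$, and in $W^{2,p}_{\rm loc}$ if $u\in X\cap W^{2,p}(\Omega)$. Put

$$Su(x)=\operatorname{av}_{x+[-\varepsilon,\varepsilon]^d}Ju .$$

Because $\varepsilon=kh$, the function $Su$ is continuous and is multilinear on each cell. By oddness it vanishes on $\partial\Omega$.

The operator $S$ is positive. Indeed, for $0\le s\le\varepsilon$, the integral of an odd function over $[s-\varepsilon,s+\varepsilon]$ equals its integral over $[\varepsilon-s,\varepsilon+s]$. Apply this in each variable, at both ends of $[0,1]$.

As an operator on functions on $\mathbb R^d$, $S$ fixes every affine function $l$, because $Jl-l$ is $h$-periodic with mean zero.

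Let $\sigma$ be a cube of the grid of side $\varepsilon$, and let $\sigma^*$ be its concentric triple. A partial derivative of $Sv$ is a difference of two face averages of $Jv$, divided by $2\varepsilon$. Jensen's inequality and (3.3) therefore give

$$\|Sv\|_{L^p(\sigma)}+\varepsilon\|\nabla Sv\|_{L^p(\sigma)}\lesssim\|Jv\|_{L^p(\sigma^*)}\lesssim\|v\|_{L^p(\sigma^*)}+\varepsilon\|\nabla v\|_{L^p(\sigma^*)}.$$

Apply this to $u$ minus a polynomial of degree at most $s-1$ supplied by Poincaré's inequality on $\sigma^*$, and sum over $\sigma$. We obtain

$$\|u-Su\|_p+\varepsilon\|\nabla(u-Su)\|_p\lesssim\varepsilon^s\|D^su\|_p,\qquad s=1,2.\tag{3.4}$$

(III) *The projection.* Define

$$P^\varepsilon u=\Big(1-\sum_i\chi_i\Big)Su+\sum_i m_i(u)\chi_i.\tag{3.5}$$

This operator is positive and depends only on the numbers $m_i(u)$. It satisfies $P^\varepsilon u=m_i(u)$ on $B(x_i,2\rho)$, so $m_i(P^\varepsilon u)=m_i(u)$. Hence it is a projection of rank $N$.

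At each point, $P^\varepsilon u$ is a convex combination of $Su$ and $Ju$. Thus (3.3) and (3.4) give the first estimate in (3.1).

A multilinear polynomial is harmonic, so $m_i(Su)=Su(x_i)$. On $\omega_i$ we therefore have

$$P^\varepsilon u-Su=\chi_i\,\big[m_i(u-Su)+Su(x_i)-Su\big].$$

By (3.2),

$$|\nabla(P^\varepsilon u-Su)|\lesssim|\nabla\chi_i|\,|m_i(u-Su)|+\mathbf 1_{B(x_i,R)}\sup_{\omega_i}|\nabla Su|.$$

Equivalence of norms on multilinear polynomials gives $h^d\sup_{\omega_i}|\nabla Su|^p\lesssim\int_{\omega_i}|\nabla Su|^p$. Using (3.2) and then (3.3), we get

$$\|P^\varepsilon u-Su\|\lesssim\varepsilon^{-1}\|J(u-Su)\|_p+\varepsilon\|Su\|\lesssim\varepsilon^{-1}\|u-Su\|_p+\|u-Su\|+\varepsilon\|Su\|.$$

Together with (3.4), this shows that

$$\|u-P^\varepsilon u\|\lesssim\varepsilon^{s-1}\|D^su\|_p+\varepsilon\|u\|,\qquad s=1,2.$$

The case $s=1$ gives the uniform bound. The case $s=2$ gives the second estimate in (3.1), since $\int_\Omega\nabla u=0$ implies $\|u\|\lesssim\|D^2u\|_p$. □

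## 4 Lower Bound for Positive Projections

Let $U=(\frac14,\frac34)^d$ and $U_1=(\frac38,\frac58)^d$. Fix $\zeta\in C_c^\infty(\Omega)$ and $\eta\in C_c^\infty(U)$, with values in $[0,1]$, such that $\zeta=1$ on $U$ and $\eta=1$ on $U_1$. With $x_1,\dots,x_d$ now denoting the coordinates, our test functions are

$$\mathcal T=\{\zeta,\ \zeta x_1,\dots,\zeta x_d,\ \eta,\ \eta x_1,\dots,\eta x_d,\ \eta|x|^2\}.$$

In this section, constants may also depend on $M$.

**Theorem 4.1** For every $M\ge1$ there is $c=c(d,p,M)>0$ with the following property. Every positive projection $P$ of rank $N\ge2$ with $\|P\|\le M$ satisfies

$$\max_{u\in\mathcal T}\|u-Pu\|\ge c\,e(N).$$

**Proof** Suppose that $\|u-Pu\|\le\varepsilon$ on $\mathcal T$, where $\varepsilon>0$ is small in terms of $d,p,M$. We shall prove

$$N\gtrsim\varepsilon^{-d}/\gamma(\varepsilon).\tag{4.1}$$

This suffices, because (4.1) fails for $\varepsilon=c\,e(N)$ when $c$ is small enough.

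The idea is that $P$ samples a function at only $N$ points, after a change of variables close to the identity. Boundedness of $P$ forces these points to have enough capacity in a typical ball of radius about $\varepsilon$.

(I) *Sampling points and variance.* Write $P$ as in Lemma 1.1. Put $q_i=\mu_i(\zeta)$. By positivity there are $c_i\in[0,1]^d$ with $\mu_i(\zeta x)=q_ic_i$, componentwise. Define

$$q=P\zeta,\qquad \hat q=\max\{q,\tfrac12\},\qquad F=\frac{P(\zeta x)}{\hat q},\qquad w=\eta\min\{1,(2q-1)^+\},$$

$$\psi_i=\mu_i(w)\phi_i,\qquad V=\sum_i\psi_i|c_i-F|^2 .$$

Then $F$ takes values in $[0,1]^d$. Also $0\le w\le\zeta$, so $0\le\psi_i\le q_i\phi_i$.

Let $\sigma_i=\sum_{j\ne i}q_j\phi_j$, so that $\mu_i(\sigma_i)=0$. Where $w>0$ we have $q>\frac12$ and $qF=\sum_jq_j\phi_jc_j$. On that set, therefore,

$$q|F-c_i|\le\sqrt d\,\sigma_i,\qquad V\le2d\,\sigma_i .$$

The positive functional $\mu_i$ vanishes on every function whose modulus is at most a multiple of $\sigma_i$. Consequently

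$$P\big(wf(F)\big)=\sum_if(c_i)\psi_i\quad\text{for every Lipschitz } f,\tag{4.2}$$

$$Pv=0\quad\text{if } v\in X\text{ and }|v|\text{ is at most a multiple of } wV.\tag{4.3}$$

(II) *The functions $F-x$, $w-\eta$, $Pw-\eta$ and $V$ have norm $\lesssim\varepsilon$ in $W^{1,p}(U)$.*

On $U$ we have

$$\hat q\,(F-x)=\big(P(\zeta x)-\zeta x\big)-x(\hat q-1).$$

There $|\hat q-1|\le|P\zeta-\zeta|$ and $|\nabla\hat q|\le|\nabla(P\zeta-\zeta)|$. Differentiating, and using that $F-x$ is bounded, we get

$$\|\hat q(F-x)\|_{L^p(U)}+\|\hat q\,\nabla(F-x)\|_{L^p(U)}\lesssim\varepsilon.\tag{4.4}$$

The function $s\mapsto\min\{1,(2s-1)^+\}$ is Lipschitz and equals $1$ at $s=1$. Hence $\|w-\eta\|\lesssim\varepsilon$, and so $\|Pw-\eta\|\lesssim\varepsilon$.

The product and chain rules now give $\|wf(F)-\eta f\|\lesssim\varepsilon$ for $f(y)=1,\ y_j,\ |y|^2$. Since $\|I-P\|\le1+M$, the functions

$$E_0=(P-I)w,\qquad E_1=(P-I)(wF),\qquad E_2=(P-I)(w|F|^2)$$

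have norm $\lesssim\varepsilon$. Positivity gives $|E_j|\lesssim\hat q$. By (4.2),

$$V=E_2-2F\cdot E_1+|F|^2E_0 .$$

Therefore

$$|V|+|\nabla V|\lesssim\sum_j\big(|E_j|+|\nabla E_j|\big)+\hat q\,|\nabla(F-x)|,$$

and (4.4) proves (II).

(III) *A good point.* On $U$, let $G$ be the sum of the moduli of the four functions in (II) and of their gradients. Put $G=0$ elsewhere. Then $\|G\|_p\lesssim\varepsilon$.

Let $A=\{x\in U:\mathcal M(G^p)(x)\le\delta^p\}$, with a null set removed so that Theorem 1.1 and $G^p\le\mathcal M(G^p)$ hold on $A$. Choose $\delta=\delta(d)\le1$ so small that Theorem 1.1(ii), applied to $F-x$, gives

$$|F(x)-F(y)|\ge\tfrac12|x-y|\qquad(x,y\in A).\tag{4.5}$$

Then $|U\setminus A|\lesssim\varepsilon^p$. Moreover, (4.5) implies

$$\int_A\Psi(F(x))\,dx\le2^d\int_{\mathbb R^d}\Psi\qquad\text{for all Borel }\Psi\ge0.\tag{4.6}$$

Let $\nu$ be the image under $F$ of the measure $(G^p+\mathbf 1_{U\setminus A})\,dx$ on $U$. Its mass is $\lesssim\varepsilon^p$. Let $\lambda$ be the sum of the unit masses at the $c_i$.

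By the weak type inequality and (4.6), the set of $x\in A$ at which

$$\mathcal M(G^p)(x)>\Lambda\varepsilon^p,\quad\text{or}\quad\mathcal M\nu(F(x))>\Lambda\varepsilon^p,\quad\text{or}\quad\mathcal M\lambda(F(x))>\Lambda N$$

has measure $\lesssim1/\Lambda$. Taking $\Lambda$ to be a large constant, we find $x_0\in A\cap(\frac7{16},\frac9{16})^d$ such that, with $a=F(x_0)$ and for all $r>0$,

$$\mathcal M(G^p)(x_0)\lesssim\varepsilon^p,\qquad\nu(B(a,r))\lesssim\varepsilon^pr^d,\qquad\lambda(B(a,r))\lesssim Nr^d.\tag{4.7}$$

Put $t=V(x_0)^{1/2}$. Then $t^2\lesssim\varepsilon$. For $0<\ell\le\frac1{32}$, the ball $B=B(x_0,2\ell)$ lies in $U_1$. Theorem 1.1(iii) and (4.7) give

$$\operatorname{av}_B|Pw-1|\lesssim\varepsilon,\qquad\operatorname{av}_B|V-t^2|+\operatorname{av}_B|F-a-(x-x_0)|\lesssim\ell\varepsilon.\tag{4.8}$$

(IV) *A bump that $P$ preserves.* Put

$$b_\ell(y)=(1-|y-a|/\ell)^+,\qquad u_\ell=w\,b_\ell(F).$$

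By (4.2) and the Cauchy–Schwarz inequality,

$$|Pu_\ell-b_\ell(F)Pw|\le\ell^{-1}\sum_i\psi_i|c_i-F|\le\ell^{-1}(V\,Pw)^{1/2}.$$

With $\tau(x)=(1-|x-x_0|/\ell)^+$, it follows from (4.8) that

$$\operatorname{av}_B|Pu_\ell-\tau|\lesssim\varepsilon+\ell^{-1}(t^2+\ell\varepsilon)^{1/2}.$$

The mean oscillation of $\tau$ on $B$ is a positive constant depending only on $d$. We can thus fix a constant $L\ge1$ such that $Pu_\ell$ has at least half that mean oscillation whenever

$$L\max\{t,\varepsilon\}\le\ell\le\tfrac1{32}.$$

For such $\ell$, Poincaré's inequality gives $\|Pu_\ell\|^p\gtrsim\ell^{d-p}$. Since $\|P\|\le M$,

$$\|v\|^p\gtrsim\ell^{d-p}\qquad\text{for every } v\in X\text{ with } Pv=Pu_\ell.\tag{4.9}$$

(V) *We have $t\lesssim\varepsilon$.* Assume $t\ge\varepsilon$. Take $\ell=Lt$, which is at most $\frac1{32}$ for small $\varepsilon$, and put

$$v=u_\ell\,(1-2V/t^2)^+ .$$

Since $|u_\ell-v|\le2wV/t^2$, (4.3) gives $Pv=Pu_\ell$. The function $v$ vanishes outside

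$$Z=\{x\in U:F(x)\in B(a,\ell),\ V(x)<t^2/2\},$$

and $|\nabla v|\lesssim t^{-1}+t^{-2}G$. By (4.7),

$$|Z\setminus A|+\int_ZG^p\lesssim\varepsilon^pt^d .$$

By (4.5), $Z\cap A\subseteq B$. So (4.8) and Chebyshev's inequality give $|Z\cap A|\lesssim t^d\,\varepsilon/t$. Hence

$$\|v\|^p\lesssim t^{d-p}\big(\varepsilon^p+\varepsilon/t+(\varepsilon/t)^p\big)\lesssim t^{d-p}\,\varepsilon/t .$$

Comparison with (4.9) proves (V).

(VI) *Counting the sampling points.* By (V), we may use (4.9) with $\ell$ a constant multiple of $\varepsilon$. Let

$$I_0=\{i:c_i\in B(a,\ell)\},\qquad n=\#I_0 .$$

By (4.7), $n\lesssim N\varepsilon^d$. It remains to show that $n\gamma(\varepsilon)\gtrsim1$.

If $n=0$, then $Pu_\ell=0$ by (4.2), which contradicts (4.9). So $n\ge1$, and this settles the case $p>d$.

For $p\le d$, let $\chi:[0,\infty)\to[0,1]$ be Lipschitz, piecewise smooth and compactly supported, with $\chi(0)=1$. Put

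$$v=u_\ell\max_{i\in I_0}\chi(|F-c_i|/\ell).$$

Then $Pv=Pu_\ell$ by (4.2). The function $v$ vanishes outside $U\cap F^{-1}(B(a,\ell))$, and on this set

$$|\nabla v|\lesssim\ell^{-1}(1+G)\max_{i\in I_0}\,(\chi+|\chi'|)(|F-c_i|/\ell).$$

Integrate the $p$-th power. On $A$, use $G\le1$ and (4.6). Off $A$, use the bound for $\nu$ in (4.7). With (4.9), this gives

$$1\lesssim n\int_{\mathbb R^d}(\chi+|\chi'|)^p(|y|)\,dy+\varepsilon^p\big(1+\|\chi'\|_\infty\big)^p,\tag{4.10}$$

with a constant independent of $\chi$.

If $p<d$, take $\chi(s)=(1-s/(\Lambda'\varepsilon))^+$, with $\Lambda'$ a large constant. The last term of (4.10) is $(\varepsilon+1/\Lambda')^p$ and can be absorbed. The integral is $\lesssim\varepsilon^{d-p}$.

If $p=d$, take $\chi=1$ on $[0,\varepsilon]$, $\chi=0$ on $[\sqrt\varepsilon,\infty)$, and $\chi$ affine in $\log s$ in between. The last term is $\lesssim(\log\frac1\varepsilon)^{-d}$ and can again be absorbed. The integral is $\lesssim(\log\frac1\varepsilon)^{1-d}$.

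In both cases $n\gamma(\varepsilon)\gtrsim1$, which proves (4.1). □

## 5 Linear Galerkin Cones of Optimal Order

The ranges in Theorem 3.1 need not be nested. We correct this by taking infinite products, which preserves positivity.

**Theorem 5.1** There are positive projections $Q_n$, of ranks $N_n\to\infty$, such that $\|Q_n\|\lesssim1$, $Q_nQ_m=Q_{\min\{m,n\}}$, and

$$\|u-Q_nu\|\lesssim e(N_n)\,\|D^2u\|_p\qquad(u\in X\cap W^{2,p}(\Omega)).$$

The simplicial cones $K_n=Q_n(K)$ make $K(K_n)_{n\in\mathbb N}$ a linear Galerkin cone.

**Proof** For $p>d$, use nodal interpolation on dyadic grids. Let $p\le d$.

By Theorem 3.1 and density, $P^\varepsilon\to I$ strongly. Hence $\|P^\varepsilon A-A\|\to0$ for every bounded operator $A$ of finite rank. By the first estimate in (3.1), $\|BP^\varepsilon-B\|\to0$ for every $B$ that is bounded from $(X,\|\cdot\|_p)$ to $X$. By (3.5), this includes every product of the operators $P^{\varepsilon'}$.

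We can therefore choose a decreasing sequence $\varepsilon_1,\varepsilon_2,\dots$ inductively, with projections $P_n=P^{\varepsilon_n}$ and radii $\rho_n$, so that for all $n\le m$,

$$\|(P_{m+1}-I)P_m\cdots P_n\|+\|P_n\cdots P_m(P_{m+1}-I)\|\le2^{-m}\varepsilon_m,$$

$$4\sqrt d\,\varepsilon_{m+1}\le2^{-m}\rho_n .$$

The limits

$$A_n=\lim_{m\to\infty}P_m\cdots P_n,\qquad B_n=\lim_{m\to\infty}P_n\cdots P_m$$

exist in operator norm. They are positive and lie within $\varepsilon_n$ of $P_n$. They satisfy

$$A_n=A_nP_n=A_{n+1}P_n,\qquad B_n=P_nB_n=P_nB_{n+1}.\tag{5.1}$$

We claim that

$$B_nA_n=P_n.\tag{5.2}$$

By (3.5), if $v$ is constant on a ball of radius $r$ in $\Omega$, then $P_jv$ equals the same constant on the concentric ball of radius $r-2\sqrt d\,\varepsilon_j$. Now $P_nu$ is constant on the ball of radius $2\rho_n$ about each cell centre of level $n$. Applying $P_{n+1}\cdots P_mP_m\cdots P_{n+1}$ reduces this radius by at most

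$$\sum_{j>n}4\sqrt d\,\varepsilon_j\le\rho_n .$$

So the averages that define $P_n$ are unchanged. Thus $P_n\cdots P_mP_m\cdots P_n=P_n$, and (5.2) follows.

Put $Q_n=A_nB_n$. By (5.1) and (5.2), $Q_n$ is a positive projection. It has the same rank as $P_n$, because $Q_n=A_nP_nB_n$ and $P_n=B_nQ_nA_n$. Furthermore,

$$Q_{n+1}Q_n=A_{n+1}(B_{n+1}A_{n+1})P_nB_n=A_{n+1}P_nB_n=Q_n,$$

$$Q_nQ_{n+1}=A_nP_n(B_{n+1}A_{n+1})B_{n+1}=A_nP_nB_{n+1}=Q_n .$$

Hence $Q_nQ_m=Q_{\min\{m,n\}}$, and the cones $K_n$ increase.

Finally, $\|Q_n-P_n\|\lesssim\varepsilon_n\approx e(N_n)$. The uniform bound, the error estimate and strong convergence follow from Theorem 3.1. In particular, $\bigcup_nK_n$ is dense in $K$. The $K_n$ are simplicial by Lemma 1.1. □

**Corollary 5.1** Let $K(K_n)_{n\in\mathbb N}$ be any linear Galerkin cone. Put $X_n=\operatorname{span}K_n$ and $N_n=\dim X_n$. Then

$$\liminf_{n\to\infty}\ \frac{1}{e(N_n)}\max_{u\in\mathcal T}\operatorname{dist}(u,X_n)>0 .$$

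In particular, if $p\le d$, a Galerkin cone whose spans approximate each function of $C_c^\infty(\Omega)$ with order $O(N_n^{-1/d})$ is never linear.

**Proof** By Remark 1.1, $M=\sup_n\|P_n\|$ is finite. Since $P_n$ is a projection onto $X_n$, we have $\|u-P_nu\|\le(1+M)\operatorname{dist}(u,X_n)$. Apply Theorem 4.1. □

**Remark 5.1** On the cones of Theorem 5.1, every Galerkin solution of (SVICP) or (WVICP) is an exact solution on $K$ for the operator $T(\cdot)Q_n$, by Proposition 2.1. For $p\le d$, the dimensions $N_n$ in our construction grow rapidly. We do not know whether nested cones of the same order exist with $N_{n+1}/N_n$ bounded.

**Example 5.1** Let $X=H_0^1(\Omega)$. Nonnegative linear finite elements approximate smooth members of $K$ with order $N^{-1/d}$ (see [4]). For linear Galerkin cones, the optimal order is $(\log N/N)^{1/2}$ when $d=2$ and $N^{-1/4}$ when $d=3$. In three dimensions, accuracy $\varepsilon$ therefore requires of order $\varepsilon^{-4}$ unknowns instead of $\varepsilon^{-3}$, and additional smoothness does not reduce this number.
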